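# Between Hannan–Quinn and BIC: the Minimal Penalty for GARCH Order Selection by Gaussian Quasi-Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study order selection by penalized Gaussian quasi-likelihood among GARCH models with bounded orders and a compact parameter set. Let the noise have a finite moment of order $r>4$. We prove that a nondecreasing penalty $\kappa_n=o(n)$ per parameter is strongly consistent for all strictly stationary aperiodic processes of the family if and only if $\liminf \kappa_n/(\log n)^{2/(r-2)}>0$. The same holds for ARMA-GARCH processes with finite variance. Thus the Hannan–Quinn criterion can fail whatever its constant, while BIC is strongly consistent for these GARCH processes with no moment condition on the observations. For ARCH($p$) processes with positive coefficients and a noise density that is regular at zero, the transition occurs at tail index $4-p$. Below this index we obtain an exact series test for noise with power tails. Finally, a Cauchy contrast restores the rate $\log\log n$ in the GARCH family.

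**Key words**: Time series, Model selection, Strong consistency, Minimal penalty, GARCH, HQ criterion.

## 1. Introduction

An information criterion charges an amount $\kappa_n$ for each parameter of a model. It is strongly consistent if, almost surely, it selects the true model for all large $n$. A heavy charge hides small coefficients, so one looks for the slowest sequence $\kappa_n$ with this property.

Hannan and Quinn [14] found the rate $\log\log n$ for autoregressions. The same rate suffices for ARMA models with roots kept away from the unit circle [13], and it is minimal for Markov chains [19] and compact location mixtures [11]. Kamila [15] asked whether the Hannan–Quinn (HQ) penalty remains strongly consistent for heteroscedastic models such as GARCH and ARMA-GARCH, and more generally in the following class [2].

**Class $\mathcal{AC}(M,f)$.** The process $X$ is affine causal if, for an i.i.d. sequence $(\xi_t)$,
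$$X_t=M(X_{t-1},X_{t-2},\dots)\,\xi_t+f(X_{t-1},X_{t-2},\dots),\qquad t\in\mathbb Z .$$

The available results suggest a positive answer. After the weak consistency theorem of [1], Kengne [16] proved strong consistency when $\kappa_n/\log\log n\to\infty$, for an identifiable interior parameter and observations with more than four moments. Resende and Dorea [18] reached this conclusion for BEKK models with sixteen moments. Assuming $\mathbb E\xi_0^8<\infty$, Kamila [15] proposed an HQ constant built from the information matrices. More recently, Mendes [17] removed identifiability in nonlinear regression, for weak consistency.

All of these strong consistency results for heteroscedastic models need finite Fisher information in the overfitted models. But overfitting a GARCH process puts the parameter on the boundary, where Francq and Zakoïan [8] showed that the information can be infinite.

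The effect can be seen by fitting ARCH(2) to an ARCH(1) process. The superfluous coefficient multiplies $X_{t-2}^2/(\omega+aX_{t-1}^2)$, which is huge when a large observation is followed by one near zero. If this ratio has tail index below two, the larger model can inflate the variance at about $x$ dates, at a cost of order $x$. It recovers more than this cost if $\xi_t^2\gg x$ at just one of these dates. This has probability about $x\,\mathbb P(\xi_0^2>x)$, and a new opportunity arises each time the sample size doubles.

The main contribution of this paper is to show that this mechanism determines the minimal penalty. For aperiodic GARCH processes of bounded order, with a compact parameter set and $r>4$ noise moments, **the smallest penalty that always works has order $(\log n)^{2/(r-2)}$** (Theorem 2.2). With the eight noise moments of [15], this is $(\log n)^{1/3}$. The question of [15] therefore has a negative answer, already for an ARCH(1) process with finite variance. The upper bound comes from a theorem for affine causal models that allows boundary parameters, loss of identifiability and infinite information together. For GARCH models we also address the two problems that conclude [16]: finding penalties for which strong consistency fails, and lowering the moment conditions by a change of contrast.

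Section 2 gives the procedure, the assumptions and the results. Section 3 contains examples, and Section 4 the proofs.

## 2. Model Selection Consistency

### 2.1 Model Selection Procedure

We observe $X_1,\dots,X_n$ from $\mathcal{AC}(M_{\theta^*},f_{\theta^*})$, where $X_t$ is a fixed measurable function of $(\xi_t,\xi_{t-1},\dots)$ and $\theta^*$ lies in a compact Euclidean set $\Theta$. Write $f_\theta^t$ and $H_\theta^t$ for $f_\theta$ and $M_\theta^2$ evaluated at $(X_{t-1},X_{t-2},\dots)$. Put $H_t^*=H^t_{\theta^*}$ and
$$L_n(\theta)=-\frac12\sum_{t=1}^nq_t(\theta),\qquad q_t(\theta)=\frac{(X_t-f_\theta^t)^2}{H_\theta^t}+\log H_\theta^t .$$
The computable versions $\widehat L_n$ and $\widehat q_t$ replace $X_t$ by $0$ for $t\le0$.

A model $m$ in a finite family $\mathcal M$ leaves $D_m$ coordinates free and sets the others to zero, which defines $\Theta(m)\subset\Theta$. The selected model $\widehat m$ minimizes
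$$\widehat C(m)=-2\max_{\Theta(m)}\widehat L_n+\kappa_nD_m .\tag{2.1}$$
A *penalty* is a positive nondecreasing sequence $(\kappa_n)$, and we set $\bar\kappa_k=\kappa_{2^k}$. HQ corresponds to $\kappa_n=2c\log\log n$ and BIC to $\kappa_n=\log n$.

Our main example is the ARMA-GARCH model
$$X_t+\sum_{i=1}^P\phi_iX_{t-i}=\varepsilon_t+\sum_{i=1}^P\vartheta_i\varepsilon_{t-i},\qquad \varepsilon_t=H_t^{1/2}\xi_t,\qquad H_t=\omega+\sum_{i=1}^Pa_i\varepsilon_{t-i}^2+\sum_{i=1}^Pb_iH_{t-i}.$$
Let $\phi(z)=1+\sum\phi_iz^i$, $\vartheta(z)=1+\sum\vartheta_iz^i$, $a(z)=\sum a_iz^i$ and $b(z)=\sum b_iz^i$. Fix $P\ge2$, $0<\underline\omega<\bar\omega$, $\bar a\ge1$ and $\bar\rho\in(0,1)$. The set $\Theta$ is defined by
$$\omega\in[\underline\omega,\bar\omega],\qquad a_i\in[0,\bar a],\qquad b_i\ge0,\qquad b(1)\le\bar\rho,\qquad \phi(z)\vartheta(z)\neq0\ \text{ for }|z|<1/\bar\rho .$$
In the family $\mathcal M_{AG}$ the four orders range over $\{0,\dots,P\}$. In the pure GARCH family $\mathcal M_G$ we impose $\phi=\vartheta=1$ on $\Theta$.

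### 2.2 Assumptions

The discrepancy between $\theta$ and $\theta^*$ is measured by
$$v_t(\theta)=\frac{f_\theta^t-f_{\theta^*}^t}{\sqrt{H_t^*}},\qquad y_t(\theta)=\log\frac{H_\theta^t}{H_t^*},\qquad \Phi_n(\theta)=\sum_{t=1}^n\min\{1,v_t(\theta)^2+y_t(\theta)^2\}.$$
A parameter is *correct* if $v_0(\theta)=y_0(\theta)=0$ a.s. A model is correct if it contains a correct parameter.

**Assumption A1.** $\mathbb E\xi_0=0$, $\mathbb E\xi_0^2=1$, $\mathbb E\xi_0^4<\infty$, and $\xi_0^2$ is not constant.

**Assumption A2.** Almost surely, $\theta\mapsto(f_\theta^t,H_\theta^t)$ is continuous, $H_\theta^t\ge\underline h$ for a constant $\underline h>0$, and $\sum_{t\ge1}\sup_\Theta|\widehat q_t-q_t|<\infty$.

The next condition replaces identifiability and invertibility of the information matrix.

**Assumption A3.** There is a continuous $\Delta:\Theta\to[0,\infty)$ that vanishes exactly at the correct parameters. Writing $\Theta_\delta=\{\Delta\le\delta\}$, there are $c,\delta_0>0$ such that, a.s. for all large $n$, $\Phi_n\ge cn\Delta^2$ on $\Theta_{\delta_0}$.

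We then allow finitely many one-sided directions of infinite information.

**Assumption A4.** There are a finite, possibly empty, set $\mathcal J$ of positive integers, functions $0\le u_j\le\Delta$ on $\Theta$ for $j\in\mathcal J$, and variables $W_{t,j}\ge0$, $B_t\ge1$ that are fixed functions of $(\xi_{t-1},\xi_{t-2},\dots)$. They satisfy
$$\mathbb EW_{0,j}^s<\infty\ \text{ for some }s>0,\qquad \mathbb E\big[B_0^2(1+|\log H_0^*|)\big]<\infty .$$
For a constant $K_0$ and each $\delta\le\delta_0$, there is a nonrandom pseudometric $d_\delta$ on $\Theta_\delta$ with two properties.

- For each integer $h\ge0$, $\Theta_\delta$ is covered by at most $e^{K_0(h+1)^2}$ sets of diameter at most $2^{-h}$.
- Put $N_t(\theta)=\sum_{j\in\mathcal J}u_j(\theta)W_{t,j}$. On $\{\delta B_t\le1\}$, for all $\theta,\theta'\in\Theta_\delta$,

$$|v_t(\theta)|+|y_t(\theta)-\log(1+N_t(\theta))|\le\delta B_t,\tag{2.2}$$
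$$|v_t(\theta)-v_t(\theta')|+|y_t(\theta)-y_t(\theta')|\le\delta B_t\,d_\delta(\theta,\theta')+K_0\sum_{j\in\mathcal J}\Big|\log\frac{1+u_j(\theta)W_{t,j}}{1+u_j(\theta')W_{t,j}}\Big|.\tag{2.3}$$

**Assumption A5.** $\theta^*\in\Theta(m^*)$ with $m^*\in\mathcal M$, and every other correct model of $\mathcal M$ has a larger dimension.

A process of $\mathcal M_G$ or $\mathcal M_{AG}$ is always written with its smallest orders in $\Theta$, and these define $m^*$. We call it *admissible* if:

- it is strictly stationary and its noise satisfies A1;
- it is *aperiodic*, meaning that $b^*=0$ or $\gcd\{i:b_i^*>0\}=1$;
- in the case of $\mathcal M_{AG}$ only, it has finite variance, that is, $a^*(1)+b^*(1)<1$.

Aperiodicity holds for every ARCH process and whenever $b_1^*>0$. Let $\psi_j^*$, $j\ge1$, be the coefficients of $a^*(z)/(1-b^*(z))$.

**Proposition 1.** *Every admissible process satisfies A1–A5, with $\mathcal J\subset\{j:\psi_j^*=0\}$ and $W_{t,j}=\varepsilon_{t-j}^2/H_t^*$.*

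### 2.3 Consistency Result

We use two conditions. The first concerns the penalty.

**Condition S.** For some $\gamma>0$, $\kappa_n\ge(\log n)^\gamma$ for large $n$, and
$$\sum_{k\ge1}\frac{\mathbb E[\xi_0^4;\ \xi_0^2>c\bar\kappa_k]}{\bar\kappa_k}<\infty\qquad\text{for every }c>0 .$$

**Condition R.** Either $\mathbb EW_{0,j}^2<\infty$ for all $j\in\mathcal J$, or $\mathbb Ee^{\lambda\xi_0^2}<\infty$ for some $\lambda>0$.

**Proposition 2.** *Assume A1–A4 and let $\Lambda_n=2\sup_\Theta L_n-2L_n(\theta^*)$.*

*(a) Under S, $\Lambda_n=o(\kappa_n)$ a.s.*

*(b) Under R, $\limsup\Lambda_n/\log\log n\le c^*$ a.s., for a finite constant $c^*$.*

**Theorem 2.1.** *Assume A1–A5 and $\kappa_n=o(n)$. The criterion (2.1) is strongly consistent if S holds. It is also strongly consistent if R holds and $\liminf\kappa_n/\log\log n>c^*$.*

### 2.4 The Minimal Penalty

The lower bounds use ARCH processes. We write $\asymp$ when a ratio stays between two positive constants. Call an admissible ARCH($p$) process, $1\le p<P$, *regular* if $a_1^*,\dots,a_p^*>0$ and $\mathbb P(|\xi_0|\le x)\asymp x$ as $x\to0$. A noise density that is continuous and positive at $0$ has the latter property.

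The process has *tail index* $\alpha>0$ if $\mathbb P(|X_0|>x)\asymp x^{-\alpha}$ as $x\to\infty$. Such tails are the usual case [3]. For $p=1$, the Kesten–Goldie theorem [12, Theorem 4.1] gives tail index $\alpha$ when $\xi_0$ has a density and
$$\mathbb E(a_1^*\xi_0^2)^{\alpha/2}=1,\qquad\mathbb E|\xi_0|^\alpha\log^+|\xi_0|<\infty.\tag{2.4}$$

**Proposition 3.** *Let $X$ be a regular ARCH($p$) process with tail index $\alpha<4-p$. Let the penalty satisfy $\kappa_n\ge\log\log n$ for large $n$, and*
$$\sum_{k\ge1}\bar\kappa_k\,\mathbb P(\xi_0^2>C\bar\kappa_k)=\infty\qquad\text{for every }C>0.\tag{2.5}$$
*Then, almost surely,*
$$\limsup_{n\to\infty}\frac1{\kappa_n}\Big(\max_{\mathrm{ARCH}(p+1)}\widehat L_n-\max_{\mathrm{ARCH}(p)}\widehat L_n\Big)=\infty .$$
*Hence $\widehat m\ne m^*$ infinitely often, for this penalty and every smaller one, in any family containing both models.*

The main result follows.

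**Theorem 2.2.** *Let $\mathcal M$ be $\mathcal M_G$ or $\mathcal M_{AG}$, let $r>4$, and let $\kappa_n=o(n)$ be a penalty. The criterion (2.1) is strongly consistent for every admissible process with $\mathbb E|\xi_0|^r<\infty$ if and only if*
$$\liminf_{n\to\infty}\frac{\kappa_n}{(\log n)^{2/(r-2)}}>0.\tag{2.6}$$
*If (2.6) fails, there is an ARCH(1) process with finite variance, whose noise has a symmetric density and $r$ moments, such that a.s. $\widehat m\neq m^*$ infinitely often.*

*For $r=4$, condition (2.6) is still necessary. It is sufficient for all admissible processes with $\mathbb E[\xi_0^4\log(e+\xi_0^2)]<\infty$.*

In particular, no penalty of smaller order than that of BIC works for all noises with a fourth moment. The next theorem treats a fixed process.

**Theorem 2.3.** *Let $\mathcal M=\mathcal M_G$ and let $X$ be a regular ARCH($p$) process.*

*(i) If $\mathbb E|X_0|^\alpha<\infty$ for some $\alpha>\max(0,4-p)$, then HQ is strongly consistent for every large enough constant.*

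*(ii) If $X$ has tail index $\alpha<4-p$, then HQ is strongly consistent for some constant if and only if $\mathbb Ee^{\lambda\xi_0^2}<\infty$ for some $\lambda>0$.*

*(iii) If $X$ has tail index $\alpha<4-p$ and $\mathbb P(|\xi_0|>x)\asymp x^{-\nu}$ with $\nu>4$, then a penalty $\kappa_n=o(n)$ is strongly consistent if and only if*
$$\sum_n\frac1{n\,\kappa_n^{\nu/2-1}}<\infty .$$

**Remark 1.** When HQ fails in (ii), the proof shows that the quasi-likelihood ratio statistic divided by $\log\log n$ is a.s. unbounded. No data-driven constant that stays a.s. bounded can then make HQ strongly consistent.

**Remark 2.** We do not treat periodic GARCH processes or the critical index $\alpha=4-p$. We also do not decide whether the logarithm in the last moment condition of Theorem 2.2 can be removed.

### 2.5 Extension to a Cauchy Contrast

The failure of HQ comes from the weight that the Gaussian contrast gives to one large residual. For $\mathcal M_G$, replace $q_t$ by
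$$q_t(\theta)=\log H_\theta^t+2\log\big(1+X_t^2/H_\theta^t\big).\tag{2.7}$$
As usual with non-Gaussian contrasts [4], the noise is normalized accordingly, here by $\mathbb E[\xi_0^2/(1+\xi_0^2)]=1/2$. This is possible whenever $\mathbb P(\xi_0=0)<1/2$. It multiplies $\omega^*$ and $a^*$ by a constant and leaves the orders unchanged.

**Theorem 2.4.** *Let $X$ be a strictly stationary aperiodic GARCH process with $\theta^*\in\Theta$ in this normalization. Assume that $\xi_0^2$ is not constant and that $\mathbb E|\xi_0|^s<\infty$ for some $s>0$, with $s=4$ if $a^*=0$. There is a finite $c^*$ such that the criterion based on (2.7) is strongly consistent in $\mathcal M_G$ whenever $\kappa_n=o(n)$ and $\liminf\kappa_n/\log\log n>c^*$.*

Thus any penalty with $\log\log n\ll\kappa_n\ll n$ works for all these processes.

## 3. Examples

These examples are consequences of the theorems and concern asymptotic behavior only.

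**ARCH(1).** Let the noise have unit variance, and let $X$ be strictly stationary with $a_1^*>0$. For the noises below, (2.4) places the transition at $a_c=(\mathbb E|\xi_0|^3)^{-2/3}<1$. If $a_1^*<a_c$, HQ works with a large constant. If $a_1^*>a_c$, strong consistency in $\mathcal M_G$ is as follows.

| Noise | HQ | $\kappa_n=(\log n)^\gamma$ |
|---|---|---|
| Gaussian | for large constants | for all $\gamma>0$ |
| Laplace | for no constant | for all $\gamma>0$ |
| Student, $\nu>4$ degrees of freedom | for no constant | exactly for $\gamma>2/(\nu-2)$ |

For $\nu=5$, the value used in the simulations of [15], $a_c=(4\sqrt3/\pi)^{-2/3}\approx0.59$ and the critical exponent is $2/3$.

**ARCH(2).** The second design of [15] has coefficients $(0.4,0.2)$. With standardized Student noise and $\nu=5$, its fourth moment is infinite, because $(0.4)^2\,\mathbb E\xi_0^4=1.44>1$. It has a moment of order above $2=4-p$, so Theorem 2.3(i) still gives the rate $\log\log n$.

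**GARCH with $a_1^*b_1^*>0$.** All the $\psi_j^*$ are positive, so $\mathcal J$ is empty and R holds. The rate $\log\log n$ suffices in $\mathcal M_G$, including in the integrated case.

## 4. Proofs

The letters $c,C$ denote positive nonrandom constants that may change from line to line. We write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}=\sigma(\xi_s,s<t)$. We have
$$S_n(\theta):=2L_n(\theta)-2L_n(\theta^*)=\sum_{t=1}^n\ell(v_t(\theta),y_t(\theta),\xi_t),\qquad \ell(v,y,\xi)=\xi^2-(\xi-v)^2e^{-y}-y .$$
The mean and the centered part of $\ell$ are
$$\bar\ell(v,y)=-(y-1+e^{-y}+v^2e^{-y}),\qquad\tilde\ell(v,y,\xi)=(\xi^2-1)(1-e^{-y})+2\xi ve^{-y}.$$
Put $Z_t=1+\xi_t^2$ and $y^-=\max(-y,0)$. For all $v,y$,
$$\ell(0,0,\xi_t)=0,\qquad\ell(v,y,\xi_t)\le C(Z_t+y^-),\qquad\bar\ell(v,y)\le-c\min(1,v^2+y^2).\tag{4.1}$$
For $|v|,|v'|\le1$ and $y,y'\ge-1$,
$$|\tilde\ell(v,y,\xi_t)-\tilde\ell(v',y',\xi_t)|\le CZ_t\min(1,|v-v'|+|y-y'|).\tag{4.2}$$

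We use the following facts about a strictly stationary GARCH process whose noise has a moment of positive order. The random matrices $\mathbf A_t$ of its vector recursion have a negative top Lyapunov exponent [6]. Consequently [5, Lemma 2.3 and its proof], for some $s\in(0,1]$,
$$\mathbb E|\varepsilon_0|^{2s}+\mathbb E(H_0^*)^s<\infty,\qquad\mathbb E\|\mathbf A_h\cdots\mathbf A_1\|^s\le Ce^{-ch}.\tag{4.3}$$
Lemmas 1–3 are proved in Section 4.8.

### 4.1 Proof of Theorem 2.1

By A2 and $\theta^*\in\Theta(m^*)$, almost surely
$$\widehat C(m)-\widehat C(m^*)\ge\kappa_n(D_m-D_{m^*})-\sup_{\Theta(m)}S_n-O(1).$$

*Overfitting case.* If $m\ne m^*$ is correct, the right side is at least $\kappa_n-\Lambda_n-O(1)$ by A5. It tends to infinity by Proposition 2.

*Misspecification case.* If $m$ is not correct, then $\min_{\Theta(m)}\Delta>0$. By Lemma 1 the right side is at least $cn-o(n)$. ∎

### 4.2 Proof of Theorem 2.2

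*Sufficiency.* Condition S is preserved when the penalty increases, so we may check it for $\bar\kappa_k\asymp k^{2/(r-2)}$. For $r>4$, its series is at most
$$C\,\mathbb E\Big[\xi_0^4\sum_{k\le C|\xi_0|^{r-2}}k^{-2/(r-2)}\Big]\le C\,\mathbb E|\xi_0|^r .$$
For $r=4$ the inner sum is at most $C\log(e+\xi_0^2)$. Proposition 1 and Theorem 2.1 apply.

*Necessity.* Let $r\ge4$ and suppose that (2.6) fails. It still fails for $\max(\kappa_n,\log\log n,1)$, so we replace $\kappa_n$ by this sequence. Set $k_0=0$, and choose integers $k_i>2k_{i-1}$ such that $z_i=\bar\kappa_{k_i}$ satisfies $z_i^{r/2-1}\le4^{-i}k_i$. Enlarge the penalty once more by setting it equal to $z_i$ for $2^{k_{i-1}}<n\le2^{k_i}$.

Define a symmetric variable $\xi'$ as follows. With probability $p_i=2^{-i-1}(iz_i)^{-r/2}$, $i\ge1$, its square is uniform on $[iz_i,2iz_i]$. With the remaining probability, which is at least $1/2$, it is uniform on $[-1,1]$. Then $\xi_0=\xi'/\|\xi'\|_2$ has $r$ moments, and its density is a positive constant near $0$.

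For fixed $C$ and large $i$, the indices $k_{i-1}<k\le k_i$ contribute at least
$$\tfrac12k_iz_ip_i\ge2^{i-2}i^{-r/2}$$
to the series in (2.5). So (2.5) holds.

Take the ARCH(1) process with this noise, $\omega^*\in[\underline\omega,\bar\omega]$ and $a_1^*=\|\xi_0\|_{5/2}^{-2}<1$. It has finite variance, and tail index $5/2<3$ by (2.4). Proposition 3 concludes. ∎

### 4.3 Proof of Theorem 2.3

(i) We may assume $\alpha\le4$. Fix $j>p$ and $1\le i\le p$. We have $H_t^*\ge cX_{t-i}^2$, and $X_{t-l}^2\ge c\,\xi_{t-l}^2X_{t-l'}^2$ whenever $0<l'-l\le p$. Follow the lags $i,i+p,i+2p,\dots$ below $j$, and then step to $j$. This gives
$$H_t^*\ge cX_{t-j}^2\prod_{1\le l<j,\ l\equiv i\ (\mathrm{mod}\ p)}\xi_{t-l}^2 .$$
The geometric mean over $i$ yields $W_{t,j}\le C\prod_{l=1}^{j-1}|\xi_{t-l}|^{-2/p}$. Since also $W_{t,j}\le CX_{t-j}^2$,
$$W_{t,j}^2\le C|X_{t-j}|^\alpha\prod_{l=1}^{j-1}|\xi_{t-l}|^{-(4-\alpha)/p}.$$
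The factors are independent, and they are integrable because $(4-\alpha)/p<1$. Thus R holds and Theorem 2.1 applies.

(ii) An exponential moment gives R. If there is none, then $\sum_k\mathbb P(\xi_0^2>C\log k)=\infty$ for every $C$. Proposition 3 with $\kappa_n=\log\log n$ then rules out all constants.

(iii) The series converges if and only if $\sum_k\bar\kappa_k^{1-\nu/2}$ does. In that case monotonicity gives $k\bar\kappa_k^{1-\nu/2}\to0$, so $\kappa_n\ge(\log n)^{2/(\nu-2)}$ for large $n$. As $\mathbb E[\xi_0^4;\xi_0^2>x]\asymp x^{2-\nu/2}$, Condition S holds.

Suppose that the series diverges. Then it also diverges for $\kappa_n'=\max(\kappa_n,\log\log n)$, since otherwise the preceding lower bound, applied to $\kappa'$, would force $\kappa_n'=\kappa_n$ for large $n$. Proposition 3 applies to $\kappa'$. ∎

### 4.4 Proof of Theorem 2.4

Here $v_t=0$, and $\ell$ becomes
$$\ell(y,\xi)=-y+2\log(1+\xi^2)-2\log(1+\xi^2e^{-y}).$$
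Take $Z_t=\log(e+\xi_t^2)$, which has an exponential moment. The function $\bar\ell$ is smooth and concave, with $\bar\ell(0)=\bar\ell'(0)=0$ and $\bar\ell''(0)<0$. This gives (4.1). For $y\ge-1$, the function $\log(1+\xi^2e^{-y})$ is 1-Lipschitz and takes values in $[0,\log(1+e\xi^2)]$. This gives (4.2).

The proofs of Lemma 1 and Proposition 2(b) use the contrast only through (4.1), (4.2) and the moments of $Z_t$. For $\mathcal M_G$, the verification of A2–A5 in Section 4.7 needs only the noise assumptions of the present theorem. In A2 we now use $|\widehat q_t-q_t|\le|\log\widehat H_\theta^t-\log H_\theta^t|$. Hence $\limsup\Lambda_n/\log\log n\le c^*$, and Section 4.1 applies. ∎

### 4.5 Proof of Proposition 2

We combine peeling and chaining, as in [11, 19], with a truncation in the manner of Fuk and Nagaev [10]. The parameters are divided into a polylogarithmic number of cells. Large jumps are controlled one coordinate at a time and for all sample sizes at once, so they cost only one term per dyadic scale. This is what makes the exponent sharp.

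**Step 1: cells.** Put $J=|\mathcal J|$, $u_0=\Delta$, $W_{t,0}=B_t$, $\mathcal J_0=\mathcal J\cup\{0\}$ and $\overline W_t=\max_{j\in\mathcal J_0}W_{t,j}\ge1$. This variable has a moment of positive order. By Borel–Cantelli there is an integer $K$ such that, a.s. for large $k$,
$$2^{-Kk}\max_{1\le t<2^{k+1}}\overline W_t\le2^{-k}.\tag{4.4}$$

Fix an integer $i_*\ge1$ with $2^{-i_*}\le\delta_0$, to be chosen in Step 2. By Lemma 1 we need only consider $\theta$ with $\Delta(\theta)\le2^{-i_*}$. At stage $k\ge i_*$, attach to such a $\theta$ the integers
$$i_j=\max\{i\le Kk:\ u_j(\theta)\le2^{-i}\},\qquad j\in\mathcal J_0 .$$
They satisfy $i_*\le i_0\le i_j$, and they divide these parameters into at most $(Kk)^{J+1}$ nonrandom cells.

For a cell $T$, put $\delta=2^{-i_0}$ and
$$G_t=\max_{j\in\mathcal J_0}\min(1,2^{-i_j}W_{t,j}),\qquad V_n=\sum_{t=1}^nG_t^2 .$$
Then $\delta\le G_t\le\delta\overline W_t$, so $n\delta^2\le V_n$. For $\theta\in T$ define the martingale $Y_n(\theta)=\sum_{t\le n}\zeta_t(\theta)$, where
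$$\zeta_t(\theta)=\tilde\ell(v_t(\theta),y_t(\theta),\xi_t)\,\mathbf 1\{\delta B_t\le1,\ 2^{-Kk}\overline W_t\le1\}.$$
Below, "eventually" means: almost surely for all large $k$, simultaneously for all cells of stage $k$, all their points $\theta$, and all $2^k\le n<2^{k+1}$.

**Step 2: drift.** If $i_0<Kk$, then $\delta<2\Delta(\theta)$. If $i_0=Kk$, then $n\delta^2\le1$. By A3, eventually $n\delta^2\le C(\Phi_n(\theta)+1)$.

For $j\in\mathcal J$ with $i_j<Kk$, (2.2) gives
$$\min(1,2^{-i_j}W_{t,j})\le2\min(1,N_t(\theta))\le C\{\min(1,|y_t(\theta)|)+\delta B_t\}.$$
This bound is trivial when $\delta B_t>1$. By (4.4), a coordinate with $i_j=Kk$ contributes at most $1$ to $V_n$. The ergodic theorem gives $\sum_{t\le n}B_t^2\le Cn$ for large $n$. Therefore, eventually, $V_n\le C(\Phi_n(\theta)+1)$.

By (4.1), (4.4) and $H_\theta^t\ge\underline h$, eventually
$$S_n(\theta)\le Y_n(\theta)-c\Phi_n(\theta)+C\sum_{t\le n}(Z_t+|\log H_t^*|)\mathbf 1\{\delta B_t>1\}.$$
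The indicator is at most $\delta^2B_t^2\mathbf 1\{B_t>2^{i_*}\}$. By A4 and the ergodic theorem, a large $i_*$ makes the last term an arbitrarily small multiple of $n\delta^2\le V_n$. The other constants do not depend on $i_*$. We can thus fix $i_*$ and $\tau\in(0,1)$ such that, eventually,
$$S_n(\theta)\le Y_n(\theta)-4\tau V_n+C.\tag{4.5}$$

**Step 3: truncation.** On $T$, use the pseudometric
$$d(\theta,\theta')=d_\delta(\theta,\theta')+\sum_{j\in\mathcal J}2^{i_j}|u_j(\theta)-u_j(\theta')| .$$
It has the covering property of A4, with a constant independent of the cell and of $k$. When the indicator in $\zeta_t$ equals one,
$$\Big|\log\frac{1+u_j(\theta)W_{t,j}}{1+u_j(\theta')W_{t,j}}\Big|\le2G_t\,2^{i_j}|u_j(\theta)-u_j(\theta')| .$$
Indeed, either both values of $u_j$ exceed $2^{-i_j-1}$, or $i_j=Kk$ and $2^{-i_j}W_{t,j}\le1$. So (2.2), (2.3) and (4.2) give
$$|\zeta_t(\theta)|\le CZ_tG_t,\qquad|\zeta_t(\theta)-\zeta_t(\theta')|\le CZ_tG_t\,d(\theta,\theta').$$

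For $U>0$, let $Y_n^U$ be the martingale obtained by conditionally centering $\zeta_t\mathbf 1\{Z_tG_t\le U\}$. Since $\mathbb E_{t-1}\zeta_t=0$, the centering term is bounded by $C\,\mathbb E_{t-1}[Z_tG_t;Z_tG_t>U]\le CG_t^2/U$. Hence
$$Y_n\le Y_n^U+CV_n/U+C\Upsilon_n^U,\qquad\Upsilon_n^U=\sum_{t\le n}Z_tG_t\mathbf 1\{Z_tG_t>U\}.\tag{4.6}$$
Apply Lemma 2, taking for $\Gamma_t$ a constant times the sum of $Z_tG_t\mathbf 1\{Z_tG_t\le U\}$ and its conditional mean. Then $\Gamma_t\le CU$ and $\mathbb E_{t-1}\Gamma_t^2\le CG_t^2$. We obtain a constant $C_1$ such that, for every cell and all $w,U>0$,
$$\mathbb P\Big(\exists n:\ V_n\le w,\ \sup_TY_n^U>\tau w\Big)\le C_1(C_1/U)^{w/(C_1U)}.\tag{4.7}$$

**Step 4: proof of (a).** Fix $\eta'>0$ and put $x_k=\eta'\bar\kappa_k$, so that $x_k\ge ck^\gamma$. Choose $\eta>0$ with $\gamma/(2\eta C_1)>J+2$. Use (4.7) with $w=2^lx_k$ and $U=2\eta w$, for $l\ge0$. The bound is at most $C(2^lk^\gamma)^{-1/(2\eta C_1)}$, which is summable over $l$, the cells and $k$. Almost surely, none of these events occurs for large $k$.

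Next apply Lemma 3 with $g_t=\min(1,2^{-i}W_{t,j})$ and $x=x_{\lceil i/K\rceil}$, for every $j\in\mathcal J_0$ and $i\ge1$. The expected total number of exceptional triples $(j,i,t)$ is at most
$$\frac{(J+1)K}{\eta^2}\sum_{k\ge1}\frac{\mathbb E[Z_0^2;Z_0>\eta x_k]}{x_k},$$
which is finite by S. So there are finitely many such triples, and their values of $Z_t$ are below $\eta x_k$ for large $k$. It follows that, for large $k$, every cell satisfies
$$Z_tG_t\le\eta(x_k+V_t)\qquad\text{for all }t\ge1.\tag{4.8}$$

Given $n$ and a cell, take the least $l\ge0$ with $V_n\le w=2^lx_k$. Then $x_k\le w\le x_k+2V_n$, and (4.8) gives $\Upsilon_n^U=0$. By (4.5) and (4.6), eventually
$$S_n(\theta)\le\tau(x_k+2V_n)+C/\eta-4\tau V_n+C\le\eta'\kappa_n+C .$$
Since $\eta'$ is arbitrary and $\Lambda_n\ge0$, this proves (a).

**Step 5: proof of (b).** Now $U\ge eC_1$ is a constant. If $\mathbb E\overline W_0^2<\infty$, the ergodic theorem gives, eventually,
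$$\Upsilon_n^U\le U^{-1}\delta^2\sum_{t\le n}Z_t^2\overline W_t^2\le CV_n/U .$$

If instead $Z_0$ has an exponential moment, choose $\lambda>0$ with $\mathbb EZ_0^2e^{\lambda Z_0}<\infty$. Then
$$\mathbb E_{t-1}\exp\big(\lambda Z_tG_t\mathbf 1\{Z_tG_t>U\}\big)\le1+CG_t^2/U^2 .$$
So $\exp(\lambda\Upsilon_n^U-CV_n/U^2)$ is a nonnegative supermartingale. The probability that it ever exceeds $k^{J+3}$ is at most $k^{-J-3}$, which is summable over the cells and $k$.

In both cases, eventually $\Upsilon_n^U\le CV_n/U+C\log k$, with $C$ independent of $U$. Fix $U$ so large that (4.6) gives $Y_n\le Y_n^U+2\tau V_n+C\log k$.

Take $x_k=A\log k$ and $w=2^lx_k$. The bound (4.7) is at most $C_1e^{-w/(C_1U)}$, which is summable over $l$, the cells and $k$ when $A$ is large. Choosing $l$ as in Step 4, we get $Y_n^U\le\tau(x_k+2V_n)$ eventually. By (4.5), eventually $S_n(\theta)\le C\log k$. ∎

### 4.6 Proof of Proposition 3

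On the parameter set of ARCH($p$), the functions $u_j$ constructed in Section 4.7 vanish identically. So A4 holds on this set with $\mathcal J=\emptyset$, and Proposition 2(b) gives $\sup_{\mathrm{ARCH}(p)}S_n=O(\log\log n)$. By A2, it remains to prove that
$$\limsup_n\ \kappa_n^{-1}\sup_{\mathrm{ARCH}(p+1)}S_n=\infty\quad\text{a.s.}\tag{4.9}$$

Put $W_t=X_{t-p-1}^2/H_t^*$ and $\beta=(\alpha+p)/2<2$. For $1\le i\le p$ we have $H_{t-i}^*\ge cX_{t-p-1}^2$. Hence
$$W_t\le C\min\big(X_{t-p-1}^2,\ \xi_{t-1}^{-2},\dots,\xi_{t-p}^{-2}\big).$$
By independence,
$$\mathbb P(W_t>z)\le Cz^{-\beta}\qquad\text{for all }z>0.\tag{4.10}$$

Write $x_k=\bar\kappa_k$. Since $\mathbb E\xi_0^4<\infty$, the indices with $x_k>2^{k/2}$ contribute a finite amount to (2.5). We discard them, together with finitely many small indices. For the others define $z_k$ by $2^kz_k^{-\beta}=x_k$, so that $z_k\ge2^{k/4}$. Let $\theta_k$ be $\theta^*$ with the additional coefficient $a_{p+1}=1/z_k$. With $w_t=W_t/z_k$,
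$$S_n(\theta_k)=\sum_{t\le n}\Big\{\xi_t^2\frac{w_t}{1+w_t}-\log(1+w_t)\Big\}.\tag{4.11}$$

**Step 1: the cost of $\theta_k$ is of order $x_k$.** The conditional mean of a term of (4.11) lies between $-\min\{w_t^2,\log(1+w_t)\}$ and $0$. Its conditional variance is at most $C\min(1,w_t^2)$. By (4.10) and $0<\beta<2$, both minima have expectation at most $Cz_k^{-\beta}$. The inequalities of Doob and Markov give, for every $A>0$,
$$\mathbb P\Big(\min_{n\le2^k}S_n(\theta_k)<-Ax_k\Big)\le C/A.\tag{4.12}$$

**Step 2: at least $cx_k$ dates have $w_t\asymp1$.** Write $z=z_k$ and $\mathbf X_t=(X_t^2,\dots,X_{t-p+1}^2)$. Let $\mathbf X_t'$ be obtained by starting the recursion from $\mathbf X_{t-h}=0$. It depends only on $\xi_{t-h+1},\dots,\xi_t$, and
$$0\le\mathbf X_t-\mathbf X_t'=\mathbf A_t\cdots\mathbf A_{t-h+1}\mathbf X_{t-h}.$$
By (4.3), we can take $h=O(\log z)$ such that $\mathbb P(\|\mathbf X_t-\mathbf X_t'\|_\infty>1)\le z^{-10}$.

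For a constant $Q$, let
$$E_t=\big\{\mathbf X'_{t-p-1}\in[z,Qz]\times[0,Qz]^{p-1}\big\}\cap\big\{\max_{1\le i\le p}\xi_{t-i}^2\le1/z\big\}.$$
The first of these two independent events has probability at least
$$\mathbb P(X_0^2\ge z+1)-p\,\mathbb P(X_0^2>Qz)-z^{-10}.$$
For large $Q$ and $z$ this is at least $cz^{-\alpha/2}$. Thus $\mathbb P(E_t)\ge cz^{-\beta}$.

The events $E_t$ and $E_{t'}$ are independent if $|t-t'|\ge h+p$. For any $t<t'$, the variable $\xi_{t'-1}$ is independent of $E_t$, so $\mathbb P(E_t\cap E_{t'})\le Cz^{-1/2}\mathbb P(E_t)$. The number of events $E_t$ that occur in $(2^{k-1},2^k]$ therefore has mean at least $cx_k$, and variance at most twice its mean for large $k$. By Chebyshev's inequality it is at least $cx_k/2$ with probability tending to one.

Since $2^kz^{-10}\to0$, all the approximation errors in this block are at most $1$ with probability tending to one. In that case, on $E_t$, the recursion gives successively $H_{t-i}^*\le Cz$ and $X_{t-i}^2\le C$ for $i=p,\dots,1$. Hence $H_t^*\le C$, and $c_0\le w_t\le1/c_0$ for a constant $c_0\in(0,1)$.

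**Step 3: a large innovation falls on such a date infinitely often.** Fix $A$. For $t\in(2^{k-1},2^k]$, let
$$F_t=\{S_{t-1}(\theta_k)\ge-Ax_k,\ c_0\le w_t\le1/c_0\}\in\mathcal F_{t-1},\qquad F_t'=F_t\cap\{\xi_t^2>6Ax_k/c_0\}.$$
On $F_t'$, for large $k$, (4.11) gives
$$S_t(\theta_k)\ge2Ax_k-\log(1+1/c_0)\ge A\kappa_t .$$

Let $\Omega_k$ be the event that at least $cx_k$ of the $F_t$ in block $k$ occur. For small $c$, Steps 1 and 2 give $\mathbb P(\Omega_k)\ge1-C/A$ for large $k$. Moreover,
$$\sum_t\mathbb P(F_t'\mid\mathcal F_{t-1})\ge c\sum_k\sigma_k\mathbf 1_{\Omega_k},\qquad\sigma_k=x_k\,\mathbb P(\xi_0^2>6Ax_k/c_0),$$
and $\sum\sigma_k=\infty$ by (2.5).

For an integer $N$, let $\Omega'=\{\sum\sigma_k\mathbf 1_{\Omega_k}\le N\}$. Then $\sum\sigma_k\mathbb P(\Omega_k\cap\Omega')\le N$, which forces $\mathbb P(\Omega')\le C/A$. So the series of conditional probabilities diverges with probability at least $1-C/A$. By Lévy's conditional Borel–Cantelli lemma, the limsup in (4.9) is at least $A$ with probability at least $1-C/A$. Let $A\to\infty$. ∎

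### 4.7 Proof of Proposition 1

Let $\psi_0=\omega/(1-b(1))$, and expand
$$\psi(z)=\frac{a(z)}{1-b(z)}=\sum_{j\ge1}\psi_jz^j,\qquad\frac{\phi(z)\vartheta^*(z)}{\vartheta(z)\phi^*(z)}=1+\sum_{j\ge1}\pi_jz^j .$$
The residual and the conditional variance at $\theta$ are
$$\varepsilon_t(\theta)=X_t-f_\theta^t=\varepsilon_t+\sum_{j\ge1}\pi_j\varepsilon_{t-j},\qquad H_\theta^t=\psi_0+\sum_{j\ge1}\psi_j\varepsilon_{t-j}(\theta)^2 .$$
Set $\Delta_1=\sup_j|\pi_j|$, $\Delta_2=\sup_{j\ge0}|\psi_j-\psi_j^*|$ and $\Delta=\max(\Delta_1,\Delta_2)$.

The polynomial $(\psi-\psi^*)(1-b)(1-b^*)$ has degree at most $2P$ and coefficients $O(\Delta_2)$. A similar statement holds for $\pi$. For some $\lambda<1$, all denominators are bounded away from zero on $|z|\le1/\lambda$, uniformly on $\Theta$. Cauchy's estimate gives
$$\psi_j\le C\lambda^j,\qquad|\psi_j-\psi_j^*|\le C\Delta_2\lambda^j,\qquad|\pi_j|\le C\Delta_1\lambda^j.\tag{4.13}$$

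**Assumption A2.** Continuity, including that of $\Delta$, follows from (4.3) and (4.13). Also $H_\theta^t\ge\underline\omega$. All the filters decay geometrically, uniformly on $\Theta$. So replacing the unobserved past by zero changes $\varepsilon_t(\theta)$ and $(H_\theta^t)^{1/2}$ by $O(e^{-ct})$ a.s., uniformly in $\theta$. Hence
$$\sup_\Theta|\widehat q_t-q_t|=O(e^{-ct})\big(1+\sup_\Theta\varepsilon_t(\theta)^2\big).$$
The last factor is stationary with a moment of positive order, so the series converges.

**The ARMA part.** Take $\mu>1$ with $\mu\lambda<1$; it may be decreased below. For $\mathcal M_{AG}$ put
$$B_t''=\sum_{j\ge0,\,l\ge1}(\mu\lambda)^{j/2+l}|\varepsilon_{t-j-l}|,$$
and for $\mathcal M_G$ put $B_t''=0$. In the first case $\psi^*(1)<1$, so $\psi^*(1)\|\xi_0^2\|_{1+\eta}<1$ for some $\eta>0$. Minkowski's inequality in the Volterra expansion of $\varepsilon_t^2$ then gives $B_t''\in L^{2+2\eta}$.

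The quantity $(H_\theta^t)^{1/2}$ is a weighted Euclidean norm of $(1,\varepsilon_{t-1}(\theta),\varepsilon_{t-2}(\theta),\dots)$, and it is bounded below. By the triangle inequality, changing $\pi$ to $\pi'$ with the $\psi_j$ fixed changes $v_t$ and $y_t$ by at most
$$CB_t''\sup_j|\pi_j-\pi_j'|(\mu\lambda)^{-j}.\tag{4.14}$$
Put $e_{t,0}=1/H_t^*$, $e_{t,j}=\varepsilon_{t-j}^2/H_t^*$ and $R_t=\sum_{j\ge0}\psi_je_{t,j}$. Taking $\pi'=0$ gives
$$|v_t|+|y_t-\log R_t|\le C\Delta_1B_t''.\tag{4.15}$$

**Assumptions A3 and A5.** The set $\mathcal K=\{w:|w_j|\le C\lambda^j,\ \sup_j|w_j|=1\}$ is compact in the product topology. For $w\in\mathcal K$, the variable $\sum_jw_je_{t,j}$ is not a.s. zero. This is clear if only $w_0$ is nonzero. Otherwise, its vanishing would make $\xi_{t-j}^2$ measurable with respect to its own past, hence constant, for the first $j\ge1$ with $w_j\ne0$.

By the uniform ergodic theorem, a.s. for large $n$,
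$$\inf_{w\in\mathcal K}\sum_{t\le n}\min\Big\{1,\Big(\sum_jw_je_{t,j}\Big)^2\Big\}\ge cn .$$
Now $R_t-1=\sum_j(\psi_j-\psi_j^*)e_{t,j}$. For $\Delta\le1$ we deduce that $\sum_{t\le n}\min(1,\log^2R_t)\ge cn\Delta_2^2$. With (4.15), this gives $\Phi_n\ge cn\Delta_2^2-Cn\Delta_1^2$.

The same compactness argument for $v_t=-\sum_j\pi_j\varepsilon_{t-j}/\sqrt{H_t^*}$ gives $\Phi_n\ge cn\Delta_1^2$. The two bounds together yield $\Phi_n\ge cn\Delta^2$. The same nondegeneracy shows that $\theta$ is correct exactly when $\Delta(\theta)=0$. This proves A3.

All correct parameters share the rational functions $\phi/\vartheta$ and $a/(1-b)$. For a nonzero rational function, the degree of the denominator of a representation determines that of the numerator. If $a^*=0$, every correct parameter has $a=0$. Since $\Theta$ is the product of its ARMA and GARCH parts, some correct parameter minimizes all four orders at once. This proves A5.

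**Separating the heavy lags.** We construct a finite set $\mathcal J\subset\{j\ge1:\psi_j^*=0\}$, numbers $g_j(\delta)>0$ and a variable $B_t'$ such that, for small $\delta$,
$$\sup_{\Theta_\delta}|\psi_j-\psi_j^*|\le g_j(\delta)\quad(j\notin\mathcal J),\qquad\min\Big(1,\sum_{j\notin\mathcal J}\mu^jg_j(\delta)e_{t,j}\Big)\le\delta B_t'.\tag{4.16}$$
Here $j$ ranges over the nonnegative integers. Let $s$ be as in (4.3).

*Case 1: $a^*=0$.* Take $\mathcal J=\emptyset$, $g_j(\delta)=C\delta\lambda^j$ and $B_t'=C\sum_j(\mu\lambda)^je_{t,j}$. Then $H_t^*$ is constant, $e_{t,j}=\xi_{t-j}^2$ for $j\ge1$, and $B_t'\in L^2$.

*Case 2: $a^*\ne0$ and $b^*=0$.* Let $p=\deg a^*$. The identity $\psi=a+b\psi$ gives $b_i\psi_p\le\psi_{p+i}\le\delta$ on $\Theta_\delta$. Hence $b(1)\le C\delta$ for small $\delta$, and the same identity gives $\psi_j\le C(C\delta)^{j/P-1}$.

So there is $j_0\ge p$ such that $\psi_j\le\delta^{3/s}(2\mu)^{-j}$ for all $j>j_0$ and small $\delta$. Use this bound as $g_j(\delta)$ for $j>j_0$. Let $\mathcal J=\{1\le j\le j_0:\psi_j^*=0\}$. For the other $j\le j_0$ take $g_j(\delta)=\delta$, and note that $e_{t,j}\le1/\psi_j^*$. Since $\min(1,x)\le x^{s/3}$, (4.16) holds with
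$$B_t'=C+\Big(\sum_j2^{-j}e_{t,j}\Big)^{s/3}\in L^3 .$$

*Case 3: $a^*\ne0$ and $b^*\ne0$.* Define $\rho\in(0,1)$ by $b^*(1/\rho)=1$. By aperiodicity and the discrete renewal theorem, $\psi_j^*/\rho^j$ has a positive limit. So $\mathcal J=\{j:\psi_j^*=0\}$ is finite. For $j\ge1$ outside $\mathcal J$, a device of [5, 7] gives
$$e_{t,j}\le\frac1{\psi_j^*}\min\Big(1,\frac{\psi_j^*\varepsilon_{t-j}^2}{\underline\omega}\Big)\le C\rho^{-j(1-s/3)}|\varepsilon_{t-j}|^{2s/3}.$$
Choose $\rho_1>\rho$ and $\mu>1$ with $\mu\rho_1<\rho^{1-s/3}$.

At a correct parameter, $(1-b(z))\psi^*(z)=a(z)>0$ for $z=1/\rho_1$, so $b(1/\rho_1)<1$. By compactness, $b(1/\rho_1)\le1-c$ on $\Theta_\delta$ for small $\delta$. As $b$ has nonnegative coefficients, Cauchy's estimate now applies on $|z|=1/\rho_1$. We may take
$$g_j(\delta)=C\delta\rho_1^j,\qquad B_t'=C\sum_{j\notin\mathcal J}(\mu\rho_1)^je_{t,j}\in L^3 .$$

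**Assumption A4.** For $j\in\mathcal J$ put $u_j=\psi_j$ and $W_{t,j}=e_{t,j}$. Put $B_t=C_2(1+B_t'+B_t'')$ with $C_2$ large. The moment conditions follow from (4.3) and Hölder's inequality, since $\log H_t^*$ has all moments and is constant in Case 1. Define
$$d_\delta(\theta,\theta')=\sup_{j\notin\mathcal J}\frac{|\psi_j-\psi_j'|}{\mu^jg_j(\delta)}+\sup_{j\ge1}\frac{|\psi_j-\psi_j'|+|\pi_j-\pi_j'|}{\delta(\mu\lambda)^j}.$$
On $\Theta_\delta$, the terms of index $j$ are at most $C\mu^{-j}$. At precision $2^{-h}$, only $O(h+1)$ coordinates matter, and each needs $O(2^h)$ values. This proves the covering bound.

Now work on $\{\delta B_t\le1\}$. By (4.16), $|R_t-1-N_t|\le\delta B_t'\le1/2$. With (4.15), this gives (2.2) for large $C_2$.

The set $\Theta_\delta$ is a product, so for (2.3) we may change $\pi$ and $\psi$ separately. The change of $\pi$ is covered by (4.14). For fixed $\pi$, interpolate linearly between $(\psi_j)$ and $(\psi_j')$. The inequality $H^t/H_t^*\ge e^{-1}(1+N_t)$ holds at both ends by (2.2), hence along the segment. Also
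$$\varepsilon_{t-j}(\theta)^2/H_t^*\le2e_{t,j}+C\,\Xi_j^2,\qquad\text{where }\ \Xi_j=|\varepsilon_{t-j}(\theta)-\varepsilon_{t-j}| .$$
The derivative of $y_t$ along the segment is therefore bounded in absolute value by
$$C\sum_{j\notin\mathcal J}|\psi_j-\psi_j'|e_{t,j}+C\sum_{j\in\mathcal J}\frac{|\psi_j-\psi_j'|W_{t,j}}{1+N_t}+C\sum_{j\ge1}|\psi_j-\psi_j'|\,\Xi_j^2 .$$
The first sum is at most $\delta B_t'd_\delta$. In the second, keep only the $j$th term of $N_t$ in each denominator; integration then gives the logarithms in (2.3). The third sum is at most $C\delta d_\delta(\delta B_t'')^2\le C\delta d_\delta$. This proves (2.3) for large $C_2$ and $K_0$. ∎

### 4.8 Technical Lemmas

**Lemma 1.** *Under A2–A4 and (4.1), with $\mathbb EZ_0<\infty$, for each $\delta>0$ there is $c>0$ such that, a.s. for large $n$, $S_n\le-cn$ on $\{\Delta\ge\delta\}$.*

*Proof.* This is Wald's argument. The summand of $S_n$ is continuous in $\theta$ and bounded above by the integrable variable $C(Z_t+|\log H_t^*|)$. By (4.1), its mean is negative, possibly $-\infty$, when $\Delta(\theta)>0$. By monotone convergence, its supremum over a small ball around such a $\theta$ also has negative mean. Cover the compact set $\{\Delta\ge\delta\}$ by finitely many such balls and apply the ergodic theorem. ∎

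**Lemma 2.** *Let $(T,d)$ be a pseudometric space covered, for each integer $h\ge0$, by at most $e^{K_0(h+1)^2}$ sets of diameter at most $2^{-h}$. Let $Y_n(\theta)$ be martingales starting from $0$, whose increments satisfy*
$$|\zeta_t(\theta)|\le\Gamma_t,\qquad|\zeta_t(\theta)-\zeta_t(\theta')|\le\Gamma_t\,d(\theta,\theta'),$$
*where $\Gamma_t\le U$ is adapted. Then, for all $z,w>0$,*
$$\mathbb P\Big(\exists n:\ \sup_TY_n>z,\ \sum_{t\le n}\mathbb E_{t-1}\Gamma_t^2\le w\Big)\le2e^{2K_0}\varpi,\qquad\varpi=\Big(\frac{36ew}{zU}\Big)^{z/(36U)} .$$

*Proof.* Freedman's inequality [9, Theorem 1.6] implies that a martingale $Y$ with increments bounded by $U$ satisfies
$$\mathbb P(\exists n:\ Y_n\ge x,\ \langle Y\rangle_n\le w)\le\big(ew/(xU)\big)^{x/U}.$$
Choose a point in each covering set, and let $\theta_h$ be a point of level $h$ within $2^{-h}$ of $\theta$. Then
$$Y_n(\theta)=Y_n(\theta_0)+\sum_{h\ge1}\{Y_n(\theta_h)-Y_n(\theta_{h-1})\}.$$
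As $\theta$ varies, there are at most $e^{2K_0(h+1)^2}$ terms of level $h$. Each is a martingale with increments bounded by $3\cdot2^{-h}\Gamma_t$.

We have $\sum_{h\ge0}3\cdot2^{-h}(h+1)^2=36$. So if $Y_n(\theta)>z$, some term of some level $h$ exceeds $3\cdot2^{-h}(h+1)^2z/36$. By Freedman's inequality, the probability in the statement is at most $\sum_{h\ge0}(e^{2K_0}\varpi)^{(h+1)^2}$. This gives the claim when $e^{2K_0}\varpi\le1/2$, and otherwise the claim is trivial. ∎

**Lemma 3.** *Let $g_t\in[0,1]$ be $\mathcal F_{t-1}$-measurable, and let $x,\eta>0$. The expected number of $t\ge1$ such that $Z_tg_t>\eta(x+\sum_{l\le t}g_l^2)$ is at most $\mathbb E[Z_0^2;Z_0>\eta x]/(\eta^2x)$.*

*Proof.* Put $Q_t=x+\sum_{l\le t}g_l^2$, which is $\mathcal F_{t-1}$-measurable. The event at time $t$ implies $Z_t>\eta x$. By Markov's inequality, its conditional probability is at most
$$\frac{g_t^2}{\eta^2Q_t^2}\,\mathbb E[Z_0^2;Z_0>\eta x].$$
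Finally, $\sum_tg_t^2/Q_t^2\le\sum_t(1/Q_{t-1}-1/Q_t)\le1/x$. ∎
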